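# A short proof of the risk bound for hazard estimation with a mismeasured covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin-Magniette and Taupin estimate the parameter of a hazard function $\eta_{\gamma^0}(t)f_{\beta^0}(Z)$, with $Z$ observed up to an additive error, by minimizing a deconvolved least squares criterion. Their main theorem gives consistency, a bound on the quadratic risk and a table of rates. We derive all three from one deterministic inequality and one moment bound for an empirical mean. The proof needs no preliminary consistency, no expansion of the score and no inversion of a random matrix. The printed theorem fails in some exceptional cases, which we exhibit and correct.

**Key words:** errors in variables, proportional hazards, deconvolution, minimum contrast estimation.

## 1. Introduction

Let $T$ be a failure time whose hazard function, given a real covariate $Z$, is
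$$\eta_{\gamma^0}(t)f_{\beta^0}(Z).$$
The positive functions $\eta_\gamma$ and $f_\beta$ are known, and $\theta^0=(\beta^0,\gamma^0)$ is an unknown interior point of a compact set $\Theta=\mathbb B\times\Gamma\subset\mathbb R^{m+p}$. The density $g$ of $Z$ is unknown. Individuals are followed over $[0,\tau]$ and censored at a time $C$. The data are $n$ independent copies of
$$X=\min(T,C),\qquad D=\mathbf 1_{T\le C},\qquad U=Z+\varepsilon,$$
where the error $\varepsilon$ is independent of $Z$ and has a known density $f_\varepsilon$.

### 1.1. Earlier results and ideas

For the Cox model, the problem was studied by Prentice (1982), and through corrected scores by Nakamura (1992) and Kong and Gu (1999). General relative risks were treated by Martin-Magniette and Taupin (2006), cited below as [MT]. All our references are to their arXiv version. Their estimator combines weighted least squares with a deconvolution kernel in the sense of Stefanski and Carroll (1990). Butucea and Taupin (2008) use the same construction in regression, and Dedecker, Samson and Taupin (2011) use it in autoregression.

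The main result of [MT] is their Theorem 3.1, and theirs is the only proof of it that we know. They first obtain consistency from the bias, the variance and the modulus of continuity of the criterion. They then expand the score and repeat the bias and variance computations for each of its two blocks. Finally they control the empirical Hessian, the Taylor remainder, and the event on which these two behave badly.

The tools we use instead are classical. Under quadratic growth, a minimizer moves by at most a multiple of the Lipschitz constant of the perturbation; see Bonnans and Shapiro (2000, Proposition 4.32). Sobolev's inequality is a standard way to bound moments of suprema of random criteria; see Yoshida (2011) and Masuda (2014, Section 4). There it is an input to large deviation inequalities. Negri and Nishiyama (2012) avoid those inequalities but keep the expansion of the score. Zekhnini, Escande and Iutzeler (2026) combine quadratic growth with chaining and peeling, for a fixed loss with subgaussian increments.

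From [MT] we keep the least squares identity, the deconvolution identity, and the use of both $\mathbb L_1$ and $\mathbb L_2$ Fourier norms for bias and variance. Rosenthal's inequality also appears in their proof.

### 1.2. Our results

Let $S$ be the least squares criterion, $S_{n,1}$ its estimate and $\widehat\theta_1$ a minimizer of $S_{n,1}$. For $q\ge2$ with $2q>m+p$, every sample satisfies
$$|\widehat\theta_1-\theta^0|^q\le c\sum_{|j|\le3}\int|\partial^j(S_{n,1}-S)(\theta)|^q\,d\theta ,$$
with a nonrandom constant $c$. All the derivatives on the right have the same form, so a single bias and variance computation at fixed $\theta$ bounds the risk. Consistency is then a corollary, and moments of order $q$ are obtained at no extra cost.

Theorem 3.1 of [MT] cannot be proved word for word, because it is false in some exceptional cases. Its condition on the cut-off admits inconsistent estimators, and its table omits two logarithmic factors and a restriction on the kernel. We prove all three of its assertions with these points corrected, and show that none of the corrections can simply be dropped. We also state three regularity conditions, (R1)–(R3), for steps that [MT] carries out without listing a hypothesis.

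Section 2 gives the assumptions and Section 3 the theorem. Section 4 contains the examples that force the corrections. Proofs are in Section 5, and three standard inequalities are in the Appendix.

## 2. Model, assumptions and notations

**Notations.** We write $h^*(u)=\int e^{iuz}h(z)\,dz$, $\star$ for convolution, $\|\cdot\|_s$ for the norm of $\mathbb L_s(\mathbb R)$ and $|\cdot|$ for the Euclidean norm. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants that do not depend on $n$, on the running parameter $\theta$ or on the sample; $n$ is taken large.

Let $N(t)=\mathbf 1_{X\le t,\,D=1}$ and $Y(t)=\mathbf 1_{X\ge t}$. Fix a nonnegative weight $W$ with $Wf_\beta\in\mathbb L_2$, and put
$$\psi_{k,\beta}=f_\beta^kW\quad(k=1,2),\qquad \xi_{1,\gamma}=-2\int_0^\tau\eta_\gamma\,dN,\qquad \xi_{2,\gamma}=\int_0^\tau\eta_\gamma^2\,Y\,dt .$$
The least squares criterion is
$$S(\theta)=\sum_{k=1}^2\mathbb E\,[\xi_{k,\gamma}\,\psi_{k,\beta}(Z)].$$
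The assumptions below keep the numbers they have in [MT].

**Model assumptions.**

- **(A1)** $\eta_{\gamma^0}$ is integrable on $[0,\tau]$.
- **(A2)–(A4)** Given $(Z,U)$, the times $T$ and $C$ are independent, the law of $T$ depends only on $Z$, and the law of $C$ depends on neither variable.

It follows that $\varepsilon$ is independent of $(X,D,Z)$. It also follows that, for $h\ge0$,
$$\mathbb E\Big[\int_0^\tau h\,dN\,\Big|\,Z\Big]=f_{\beta^0}(Z)\,\mathbb E\Big[\int_0^\tau h\,\eta_{\gamma^0}Y\,dt\,\Big|\,Z\Big].\tag{2.1}$$

**Smoothness and identifiability assumptions.**

- **(A5)** $\beta\mapsto f_\beta(z)$ and $\gamma\mapsto\eta_\gamma(t)$ are of class $\mathcal C^3$.
- **(A6)** The gradient of $S$ vanishes at $\theta^0$ and nowhere else in $\Theta$.
- **(A7)** The Hessian of $S$ at $\theta^0$ is positive definite.

We do not need the moment assumptions (A8) and (A9) of [MT].

**Integrability and Fourier assumptions.**

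- **(A10)** $f_\varepsilon$ is bounded and $f_\varepsilon^*$ has no zero.
- **(A11)** $f_{\beta^0}g$ and $f_{\beta^0}^2g$ are in $\mathbb L_2$. We read this assumption at the true density $g$.
- **(A12)–(A13)** $W$ and $\sup_\beta|\partial_\beta^j\psi_{k,\beta}|$, for $|j|\le1$, are integrable.
- **(A14)** $|f_\varepsilon^*(u)|\asymp|u|^{-\alpha}e^{-\delta|u|^\rho}$ for $|u|\ge u_0$.
- **(A15)** $|(\partial_\beta^j\psi_{k,\beta})^*(u)|\asymp|u|^{-a}e^{-d|u|^r}$ for $|u|\ge u_0$, $|j|\le3$, $k=1,2$ and all $\beta$.

The six exponents are nonnegative, with $\delta=0$ exactly when $\rho=0$, and $d=0$ exactly when $r=0$. Square integrability forces $\alpha>1/2$ if $\rho=0$, and $a>1/2$ if $r=0$.

**Conditions left implicit in [MT].**

- **(R1)** The assumptions on $f_\beta$ and $\eta_\gamma$ hold on a set $\Theta'\supset\Theta$ that is a finite union of compact convex sets with nonempty interiors.
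- **(R2)** (A12)–(A13) hold for $|j|\le3$. The envelope $\bar\eta=\sup_\gamma\max_{|j|\le3}|\partial_\gamma^j\eta_\gamma|$ is square integrable on $[0,\tau]$, and $\mathbb E(\int_0^\tau\bar\eta\,dN)^q<\infty$ for some $q\ge2$ with $2q>m+p$.
- **(R3)** $g\in\mathbb L_2$.

Condition (R1) gives a meaning to differentiability on a compact set. It holds if $\Theta$ is convex, or if the assumptions hold on a neighbourhood of $\Theta$.

Some form of (R2) is needed in [MT] to differentiate under integrals and to take moments of the derivatives of $\xi_{k,\gamma}$. The precise form is ours. Its second part holds for every $q$ when the derivatives of $\eta_\gamma(t)$ in (A5) are jointly continuous in $(t,\gamma)$.

As for (R3), the $\mathbb L_2$ bias bounds of [MT] contain the constant $\int\|f_{X,Z}(x,\cdot)\|_2\,dx$, where $f_{X,Z}$ is the density of $(X,Z)$. This constant is at least $\|g\|_2$.

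## 3. Construction and study of the estimator $\widehat\theta_1$

### 3.1. Construction

Let $K$ be a real kernel such that $|1-K^*(u)|\le\mathbf 1_{|u|\ge1}$ and $K^*$ is supported in $[-\kappa,\kappa]$. All the examples of [MT] are stated for $K^*=\mathbf 1_{[-1,1]}$, for which $\kappa=1$. For a sequence $C_n\to\infty$, define $K_{C_n}$ and $K_{n,C_n}$ by
$$K_{C_n}^*(u)=K^*(u/C_n),\qquad K_{n,C_n}^*=K_{C_n}^*\big/\,\overline{f_\varepsilon^*}.$$
The estimator $\widehat\theta_1$ is any measurable minimizer over $\Theta$ of
$$S_{n,1}(\theta)=\sum_{k=1}^2\frac1n\sum_{i=1}^n\xi_{k,\gamma,i}\;(\psi_{k,\beta}\star K_{n,C_n})(U_i),$$
where the index $i$ refers to the $i$-th individual.

### 3.2. Asymptotic properties

Let $\Psi_j$ consist of the four functions $f_\beta W$, $f_\beta^2W$, $(\partial_{\beta_j}f_\beta)W$ and $(\partial_{\beta_j}f_\beta)f_\beta W$ at $\beta=\beta^0$. The rate of [MT] is $\varphi_n^2=\sum_j(B_{n,j}^2+V_{n,j}/n)$, where
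$$B_{n,j}^2=\min_{s=1,2}\sum_{\psi\in\Psi_j}\|\psi^*(K_{C_n}^*-1)\|_s^2,\qquad V_{n,j}=\min_{s=1,2}\sum_{\psi\in\Psi_j}\|\psi^*K_{n,C_n}^*\|_s^2 .$$

Put $\ell(x)=\min(1-x,\,2-2x)$. We distinguish three cases, according to the behaviour of $\delta u^\rho-du^r$ as $u\to+\infty$.

- **Case I:** it tends to $-\infty$.
- **Case II:** it is identically zero, that is, $(d,r)=(\delta,\rho)$.
- **Case III:** it tends to $+\infty$.

Let $\mu=1$ in Case II, and $\mu=\ell(\rho)$ otherwise.

**Theorem 3.1.** *Let the assumptions of Section 2 hold, and let $C_n\to\infty$ satisfy*
$$(\kappa C_n)^{2\alpha-2a+\mu}\exp\{2\delta(\kappa C_n)^\rho-2d(\kappa C_n)^r\}=o(n).\tag{3.1}$$
*In Case II with $\alpha<a\le\alpha+1$, assume also that*
$$C_n=O(n).\tag{3.2}$$

**1)** *$\mathbb E|\widehat\theta_1-\theta^0|^2\to0$. In particular, $\widehat\theta_1$ is consistent.*

**2)** *$\mathbb E|\widehat\theta_1-\theta^0|^2=O(\varphi_n^2)$. More generally, $\mathbb E|\widehat\theta_1-\theta^0|^q=O(\varphi_n^q)$ for $q$ as in* (R2).

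**3)** *For a suitable such sequence $C_n$, $\varphi_n^2$ is at most of the order given in Table 1.*

| Smoothness | Subcase | Rate |
|---|---|---|
| $r=\rho=0$ | $a<\alpha+1/2$ | $n^{-(2a-1)/(2\alpha)}$ |
| | $a=\alpha+1/2$ | $n^{-1}\log n$ |
| | $a>\alpha+1/2$ | $n^{-1}$ |
| $r=0<\rho$ | | $(\log n)^{-(2a-1)/\rho}$ |
| $0<r<\rho$ | $\kappa=1$ | $(\log n)^{A}\exp\{-2d(\log n/(2\delta))^{r/\rho}\}$ |
| $r=\rho>0$ | $d<\delta$, $\kappa=1$ | $(\log n)^{A+2\alpha d/(\delta r)}\,n^{-d/\delta}$ |
| | $d=\delta$, $a<\alpha+1/2$ | $n^{-1}(\log n)^{(2\alpha-2a+1)/r}$ |
| | $d=\delta$, $a=\alpha+1/2$ | $n^{-1}\log\log n$ |
| | $d=\delta$, $a>\alpha+1/2$ | $n^{-1}$ |
| | $d>\delta$ | $n^{-1}$ |
| $r>\rho\ge0$ | | $n^{-1}$ |

*Table 1. Rates for $\varphi_n^2$, with $A=(\ell(r)-2a)/\rho$.*

The condition printed in [MT] is (3.1) with $\kappa$ replaced by $1$ and $\mu$ by $\ell(\rho)$, and without (3.2). For the kernel of their examples, it coincides with (3.1) unless $r=\rho>0$ and $d=\delta$. Condition (3.2) costs nothing in Table 1. If $m+p\le3$, the proof with $q=2$ gives the quadratic bound in 2) for every $C_n\to\infty$.

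The lower bound in (A15) is used only for $f_{\beta^0}W$. This matters for the excess risk model $f_\beta(z)=1+\beta z$, where $\partial_\beta^2(f_\beta W)=0$ cannot satisfy it.

## 4. Examples

This section explains the differences from the printed statement. It plays no part in the proof of Theorem 3.1.

In both examples, $\eta_\gamma\equiv\gamma\in[1/2,2]$, $\gamma^0=\tau=1$, and there is no censoring before $\tau$. The assumptions of Section 2 hold, as do the remaining moment assumptions and the condition on $C_n$ of [MT]. Nevertheless $\widehat\theta_1$ is inconsistent. These claims are proved in Sections 5.2 and 5.3.

**Example 1 (The constants $\kappa$ and $\mu$).** Let $W$ be the standard normal density, $Z$ uniform on $[0,1]$, and $f_\beta(z)=1+e^\beta(e^z-1)$, with $\mathbb B=[-7,-5]$ and $\beta^0=-6$. Take either

- (a) $f_\varepsilon^*(u)=e^{-u^2}$, $K^*=\mathbf 1_{[-2,2]}$ and $C_n^2=\frac12\log n$; or
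- (b) $f_\varepsilon^*(u)=e^{-u^2/2}/(1+u^2)$, $K^*=\mathbf 1_{[-1,1]}$ and $C_n=n^{1/4}$.

**Example 2 (A very large cut-off).** Let $f_\varepsilon^*(u)=1/(1+u^2)$ and $K^*=\mathbf 1_{[-1,1]}$. There are a model with $m=11$, $r=0$, $a=8/3$ and a sequence $C_n$ such that (3.1) holds and $\varphi_n^2=O(1/n)$, while $\widehat\theta_1$ is inconsistent. Thus (3.2) cannot be deleted. We do not claim that it is the weakest possible restriction, or that this dimension is the smallest.

**Comments on Table 1.** In Case II with $a=\alpha+1/2$, the table of [MT] gives $n^{-1}$. However, (5.1) and Lemma 6.2 below show that $n\varphi_n^2\gtrsim\log C_n\to\infty$.

The two entries marked $\kappa=1$ fail for $K^*=\frac12(\mathbf 1_{[-1,1]}+\mathbf 1_{[-2,2]})$. For this kernel, the integrals computed for Lemma 6.2 give $\varphi_n^2\gtrsim\mathcal B(C_n)+\mathcal V(2C_n)/n$. The first term reaches the tabulated order only if $2\delta C_n^\rho\ge(1-o(1))\log n$. The second is then at least $n^{2^\rho-1-o(1)}$ if $r<\rho$, and at least $n^{2^\rho(1-d/\delta)-1-o(1)}$ if $r=\rho$. Both exceed the tabulated order.

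## 5. Proofs

### 5.1. Proof of Theorem 3.1

#### 5.1.1. Envelopes

Let $w(u)=(1+|u|)^{-a}e^{-d|u|^r}$, which belongs to $\mathbb L_2$. Put
$$b_n=\min_{s=1,2}\|w(K_{C_n}^*-1)\|_s,\qquad v_{n,s}=\|wK_{n,C_n}^*\|_s,\qquad v_n=\min(v_{n,1},v_{n,2}).$$
Throughout Section 5.1, $\psi$ stands for any $\partial_\beta^j\psi_{k,\beta}$ and $\xi$ for any $\partial_\gamma^j\xi_{k,\gamma}$, with $|j|\le3$ and $(\beta,\gamma)\in\Theta'$. All bounds are uniform in these choices.

By (A15) and (R2), $|\psi^*|\lesssim w$. Conversely, $|\psi_{1,\beta^0}^*|\gtrsim w$ outside a bounded interval. That interval contributes nothing to $b_n$ and $O(1)$ to $v_n$, while $V_{n,j}\gtrsim1$. Hence
$$\varphi_n^2\asymp b_n^2+v_n^2/n.\tag{5.1}$$

By (R2), $|\xi|\lesssim\bar\xi:=1+\int_0^\tau\bar\eta\,dN$ and $\mathbb E\bar\xi^q<\infty$. By (2.1), $\mathbb E(\bar\xi\mid Z)\lesssim1+f_{\beta^0}(Z)$. Since $(1+f_{\beta^0})g\in\mathbb L_2$, every function $h$ satisfies
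$$\mathbb E|\xi\,h(Z)|\lesssim\min(\|h\|_\infty,\|h\|_2).\tag{5.2}$$

These envelopes also justify differentiation. By dominated convergence and Plancherel's formula, $\beta\mapsto\psi_{k,\beta}$ and $\gamma\mapsto g\,\mathbb E(\xi_{k,\gamma}\mid Z=\cdot)$ are $\mathcal C^3$ maps into $\mathbb L_2$. The expectations in $S$ and the convolutions in $S_{n,1}$ are scalar products in $\mathbb L_2$. So both criteria are $\mathcal C^3$ and can be differentiated term by term.

Put $\Delta_n=S_{n,1}-S$. Each $\partial^j\Delta_n(\theta)$ with $|j|\le3$ is then a sum of two terms of the form
$$\nu_n(\xi,\psi)=\frac1n\sum_{i=1}^n\xi_i\,(\psi\star K_{n,C_n})(U_i)-\mathbb E[\xi\,\psi(Z)].$$

#### 5.1.2. Risk bound and consistency

We prove three points.

**i)** $S(\theta)-S(\theta^0)\gtrsim|\theta-\theta^0|^2$ on $\Theta$.

**ii)** $|\widehat\theta_1-\theta^0|^q\lesssim\sum_{|j|\le3}\int_{\Theta'}|\partial^j\Delta_n(\theta)|^q\,d\theta$.

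**iii)** $\mathbb E|\nu_n(\xi,\psi)|^q\lesssim\varphi_n^q$.

Assertion 2) follows by taking expectations in ii) and using iii), then Jensen's inequality. By Lemma 6.2, $b_n\to0$, and (3.1)–(3.2) give $v_n^2=o(n)$. Thus $\varphi_n\to0$, which proves 1).

**Proof of i).** Let $e_\theta=\eta_\gamma(t)f_\beta(Z)-\eta_{\gamma^0}(t)f_{\beta^0}(Z)$. By (2.1),
$$S(\theta)-S(\theta^0)=\mathbb E\int_0^\tau e_\theta^2\,W(Z)Y\,dt,\qquad \nabla S(\theta)=2\,\mathbb E\int_0^\tau e_\theta\,\nabla e_\theta\,W(Z)Y\,dt .$$
If the first quantity is zero, so is the second, and then $\theta=\theta^0$ by (A6). The ratio $(S(\theta)-S(\theta^0))/|\theta-\theta^0|^2$ is therefore positive and continuous on $\Theta\setminus\{\theta^0\}$. It is bounded away from zero near $\theta^0$ by (A7), and elsewhere by compactness.

**Proof of ii).** Let $L_n=\sup_{\Theta}(|\Delta_n|+|\nabla\Delta_n|)$. Since $S_{n,1}(\widehat\theta_1)\le S_{n,1}(\theta^0)$, point i) gives
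$$|\widehat\theta_1-\theta^0|^2\lesssim S(\widehat\theta_1)-S(\theta^0)\le\Delta_n(\theta^0)-\Delta_n(\widehat\theta_1)\lesssim L_n\,|\widehat\theta_1-\theta^0| .$$
For the last step, fix a ball in $\Theta$ centred at $\theta^0$. Use the mean value theorem if $\widehat\theta_1$ lies in this ball, and the bound $2L_n$ otherwise.

Hence $|\widehat\theta_1-\theta^0|\lesssim L_n$. Now apply Lemma 6.1 to $\Delta_n$ and to its first derivatives, on each convex piece of $\Theta'$.

**Proof of iii).** Let $\Phi=\psi\star K_{n,C_n}$ and $\zeta=\xi\,\Phi(U)$. By Fourier inversion,
$$\Phi(U)=\frac1{2\pi}\int e^{-iuZ}\,\psi^*(u)K_{C_n}^*(u)\,\frac{e^{-iu\varepsilon}}{\overline{f_\varepsilon^*}(u)}\,du .$$
The last fraction has mean one and is independent of $(\xi,Z)$. So $\mathbb E\zeta=\mathbb E[\xi\,(\psi\star K_{C_n})(Z)]$. Apply (5.2) to $h=\psi\star K_{C_n}-\psi$, using $\|h\|_\infty\le\|h^*\|_1$ and $\|h\|_2\le\|h^*\|_2$. This bounds the bias:
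$$|\mathbb E\zeta-\mathbb E[\xi\psi(Z)]|\lesssim b_n .$$

The same two inequalities give $\|\Phi\|_\infty\lesssim v_{n,1}$ and $\|\Phi\|_2\lesssim v_{n,2}$. Therefore
$$\mathbb E[\Phi^2(U)\mid X,D,Z]\le\min\big(\|\Phi\|_\infty^2,\ \|f_\varepsilon\|_\infty\|\Phi\|_2^2\big)\lesssim v_n^2 .$$
It follows that $\mathbb E\zeta^2\lesssim v_n^2$ and $\mathbb E|\zeta|^q\lesssim v_{n,1}^{q-2}v_n^2$. By Lemma 6.3,
$$\mathbb E|\nu_n(\xi,\psi)|^q\lesssim b_n^q+\Big(\frac{v_n^2}{n}\Big)^{q/2}\bigg\{1+\Big(\frac{v_{n,1}^2}{n\,v_n^2}\Big)^{q/2-1}\bigg\}.$$

By (5.1), it remains to check that $v_{n,1}^2\lesssim nv_n^2$; this is not needed when $q=2$. In Case I, and in Case II with $a>\alpha+1$, the function $w/f_\varepsilon^*$ is integrable, so $v_{n,1}\lesssim1\lesssim v_n$. In every other case $C_n=O(n)$, either by (3.2) or because the left side of (3.1) is $\gtrsim C_n$. The Cauchy–Schwarz inequality then gives $v_{n,1}^2\le2\kappa C_nv_{n,2}^2\lesssim nv_{n,2}^2$, which suffices. $\square$

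#### 5.1.3. Rates of convergence

By (5.1) and Lemma 6.2, $\varphi_n^2\lesssim\mathcal B(C_n)+\mathcal V(\kappa C_n)/n$. Three choices of $C_n$ cover Table 1, and each satisfies (3.1) and (3.2).

*If $r=\rho=0$*, take $C_n=n^{1/(2\alpha)}\le n$. Then $\mathcal B(C_n)=n^{-(2a-1)/(2\alpha)}$. The variance term has order $n^{-(2a-1)/(2\alpha)}$, $n^{-1}\log n$ or $n^{-1}$, according as $a$ is below, equal to or above $\alpha+1/2$.

*If $r>0$, in Case I or II*, take $C_n=(d^{-1}\log n)^{1/r}$. Then $\mathcal B(C_n)=o(1/n)$, and $\mathcal V(\kappa C_n)/n$ has the tabulated order.

*In Case III*, take $\kappa C_n=x_n$, where
$$2\delta x_n^\rho=\log n-(2\alpha/\rho)\log\log n .$$
Since $r\le\rho$ and $\ell$ is decreasing,
$$\frac{\mathcal V(x_n)}{n\,\mathcal B(x_n)}\asymp x_n^{\ell(\rho)-\ell(r)}\le1 .$$
If $r=0$ or $\kappa=1$, then $\mathcal B(C_n)\asymp\mathcal B(x_n)$, so $\varphi_n^2\lesssim(\log n)^Ae^{-2dx_n^r}$. For $r=0$ this is the tabulated rate. For $0<r<\rho$, use $x_n^r=(\log n/(2\delta))^{r/\rho}+o(1)$. For $r=\rho$, use $e^{-2dx_n^r}=n^{-d/\delta}(\log n)^{2\alpha d/(\delta r)}$. This completes the proof of Theorem 3.1. $\square$

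### 5.2. Proof for Example 1

Let $\phi(z)=e^z-1$. Then
$$\psi_{1,\beta}=W+e^\beta\phi W,\qquad \psi_{2,\beta}=W+2e^\beta\phi W+e^{2\beta}\phi^2W .$$
From $e^{jz}W(z)=e^{j^2/2}W(z-j)$ we get $0.6\,W^*\le|(\phi W)^*|\le3W^*$ and $|(\phi^2W)^*|\le12W^*$. Since $e^\beta<0.007$, the first nonzero term dominates in the Fourier transform of each derivative of order at most three. Thus (A15) holds with $(a,d,r)=(0,1/2,2)$.

In the coordinates $(\gamma,\gamma e^\beta)$, the criterion $S$ is a strictly convex quadratic function, which gives (A6) and (A7). The other assumptions are immediate. The printed condition reads $C_n^{-2}e^{C_n^2}=o(n)$ in (a) and $C_n^2=o(n)$ in (b), and both hold.

For fixed $\gamma$, $S_{n,1}$ is a quadratic polynomial in $e^\beta$. Its leading coefficient is $\gamma^2n^{-1}\sum_i\zeta_i$, where
$$\zeta=\min(X,1)\,\Phi(U),\qquad\Phi=e^2G(\cdot-2)-2e^{1/2}G(\cdot-1)+G,\qquad G=W\star K_{n,C_n}.$$
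The function $G^*$ is nonnegative and supported in $[-M,M]$, with $M=\kappa C_n$. So $|G|\le G(0)$ and $|G'|\le MG(0)$, whence
$$\Phi(2)\ge3G(0),\qquad|\Phi|\le12G(0),\qquad|\Phi'|\le12MG(0).$$
Thus $\Phi\ge G(0)$ within distance $1/(6M)$ of $2$. As $Z$ is bounded and $f_\varepsilon$ is positive and continuous, $\mathbb E\zeta^2\gtrsim G(0)^2/M$. The deconvolution identity gives $\mathbb E\zeta=O(1)$.

We have $G(0)\asymp n/M$ in (a) and $G(0)\asymp M^3$ in (b). In both cases $\operatorname{Var}\zeta/n\to\infty$ and $\sup\zeta^2/(n\operatorname{Var}\zeta)\lesssim M/n\to0$. By Lindeberg's theorem, the leading coefficient is negative with probability tending to $1/2$. When it is negative, the minimizing $\beta$ is an endpoint of $\mathbb B$. $\square$

### 5.3. Proof for Example 2

**The model.** Take $\mathbb B=[-1,1]\times[0,1]^{10}$, $\beta^0=(-\frac12,\frac12,\dots,\frac12)$ and
$$W(z)=e^{-z^2}+(z-1)^{5/3}e^{-z}\mathbf 1_{z>1}.$$
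Then $|W^*(u)|\asymp|u|^{-8/3}$ at infinity. Let $Z$ be uniform on the union of the intervals $I_l=[2l+2,2l+3]$, $0\le l\le11$. Choose $\phi_1,\dots,\phi_{11}\in\mathcal C_c^\infty(0,\infty)$, all equal to $1$ near $z=1$, with $\phi_j=\mathbf 1_{j=l}$ on $I_l$. For a small $c>0$, set
$$f_\beta=\exp\Big(\sum_j\beta_j\phi_j\Big)+cP_\beta .$$

The perturbation $P_\beta$ is zero if $\beta_1\le0$. To define it elsewhere, fix $\chi\in\mathcal C_c^\infty((0,1)^{11})$ with maximum $1$, and $\omega\in\mathcal C_c^\infty(-2,2)$ with $\omega''=1$ on $[-1,0]$. For $h=\frac12,\frac14,\dots$, cut the slab $[h,2h]\times[0,1]^{10}$ into $\lambda=h^{-10}$ cubes $y_{h,l}+[0,h]^{11}$, $1\le l\le\lambda$. On the $l$-th cube, put
$$P_\beta(z)=h^3\lambda^{-5/3}\,\chi\big((\beta-y_{h,l})/h\big)\,\omega\big(\lambda(z+3)-l\big).$$
This function is supported in $[-4,-1]$. Its $\beta$-derivatives up to order three are $O(\lambda^{-5/3})$, so it is $\mathcal C^3$ across $\beta_1=0$.

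**The assumptions.** When $P_\beta=0$,
$$\partial_\beta^j\psi_{k,\beta}=k^{|j|}e^{k\sum_i\beta_i}\,W+R,\tag{5.3}$$
where the derivatives are those of the unperturbed model and $R$ stays in a bounded subset of the Schwartz space. For $|j|\le3$, the perturbation adds a term $c\lambda^{-5/3}\tilde\omega(\lambda(z+3)-l)$, with $\tilde\omega$ supported in $[-2,2]$ and bounded in $\mathcal C^3$. The Fourier transform of this term is $O(c(\lambda+|u|)^{-8/3})$. For small $c$, therefore, $f_\beta>0$ and (A15) holds.

The perturbation vanishes on the support of $g$. Hence $S$ is a strictly convex quadratic function of $(\gamma,\gamma e^{\beta_1},\dots,\gamma e^{\beta_{11}})$, which gives (A6) and (A7). The other assumptions are immediate. Since $2\alpha-2a+1<0$, every sequence $C_n\ge n$ satisfies (3.1) and gives $\varphi_n^2=O(1/n)$.

**Inconsistency.** Fix $n$ and a sample whose $U_i$ are distinct and different from $1$. Let the cut-off tend to infinity. By Dirichlet's pointwise inversion theorem,
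$$(\psi_{k,\beta}\star K_{n,C_n})(U_i)\longrightarrow(\psi_{k,\beta}-\psi_{k,\beta}'')(U_i).$$
By (5.3), $S_{n,1}$ stays uniformly bounded on $\{\beta_1\le0\}$.

Suppose that some individual has $U_i\in(-3,-2)$ and $X_i>1$. This event has probability tending to one with $n$. For each $h$, take $\gamma=1$ and take $\beta$ where $\chi=1$ in the cube numbered $\lceil\lambda(U_i+3)\rceil$. For small $h$, the support of $P_\beta$ contains no other observation. The limit of $nS_{n,1}(\theta)$ is then
$$-2c\,W(U_i)\,h^3\lambda^{1/3}+O(1)=-2c\,W(U_i)\,h^{-1/3}+O(1),$$
which tends to $-\infty$ as $h\to0$. So, for all sufficiently large cut-offs, every minimizer has $\beta_1>0$.

We can therefore choose a deterministic $C_n\ge n$ so large that $\mathbb P(|\widehat\theta_1-\theta^0|\ge1/2)\to1$. $\square$

## 6. Appendix

**Lemma 6.1 (Sobolev's inequality).** *Let $Q\subset\mathbb R^{m+p}$ be compact and convex with nonempty interior. Let $q\ge1$ with $2q>m+p$. There is a constant $c(Q,q)$ such that every $F\in\mathcal C^2(Q)$ satisfies*
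$$\sup_Q|F|^q\le c(Q,q)\sum_{|j|\le2}\int_Q|\partial^jF|^q .$$

*Proof.* For $x,y\in Q$, Taylor's formula gives
$$F(x)=F(y)+\nabla F(y)\cdot(x-y)+\int_0^1t\,(x-y)^\top\nabla^2F\big(x+t(y-x)\big)(x-y)\,dt .$$
Take the $\mathbb L_q(Q)$ norm in $y$ and use Minkowski's inequality. The map $y\mapsto x+t(y-x)$ sends $Q$ into $Q$ and has Jacobian $t^{m+p}$. The last term therefore contributes at most
$$\operatorname{diam}(Q)^2\,\|\nabla^2F\|_{\mathbb L_q(Q)}\int_0^1t^{1-(m+p)/q}\,dt,$$
and this integral is finite. $\square$

**Lemma 6.2.** *Let $\mathcal B(x)=x^{\ell(r)-2a}e^{-2dx^r}$ and*
$$\mathcal V(x)=\begin{cases}1&\text{in Case I},\\ \int_1^xu^{2\alpha-2a}\,du&\text{in Case II},\\ x^{2\alpha-2a+\ell(\rho)}e^{2\delta x^\rho-2dx^r}&\text{in Case III}.\end{cases}$$
*Then $b_n^2\lesssim\mathcal B(C_n)$ and $\mathcal V(C_n)\lesssim v_n^2\lesssim\mathcal V(\kappa C_n)$.*

*Proof.* The kernel satisfies
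$$|K_{C_n}^*-1|\le\mathbf 1_{|u|\ge C_n},\qquad\mathbf 1_{|u|<C_n}\le|K_{C_n}^*|\le2\cdot\mathbf 1_{|u|\le\kappa C_n}.$$
For $s=1,2$, l'Hôpital's rule gives $\int_x^\infty w^s\asymp x^{1-r}w(x)^s$ as $x\to\infty$, whenever the integral converges. It diverges only if $s=1$, $r=0$ and $a\le1$; but for $r=0$ the order of the minimum over $s$ is given by $s=2$ in any case. Hence $\min_s(\int_x^\infty w^s)^{2/s}\asymp\mathcal B(x)$.

The ratio $\varrho=w/|f_\varepsilon^*|$ is even, continuous and positive, and $\varrho(u)\asymp u^{\alpha-a}e^{\delta u^\rho-du^r}$ for $u\ge1$. In Case I it belongs to $\mathbb L_1\cap\mathbb L_2$. In Case II it has the order of a power of $u$, and direct integration gives $\int_0^x\varrho^2\lesssim(\int_0^x\varrho)^2$. In Case III, l'Hôpital's rule gives $\int_0^x\varrho^s\asymp x^{1-\rho}\varrho(x)^s$. In each case $\min_s(\int_0^x\varrho^s)^{2/s}\asymp\mathcal V(x)$. $\square$

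**Lemma 6.3 (Rosenthal, 1970).** *For $q\ge2$ there is a constant $c_q$ such that independent copies $\zeta_1,\dots,\zeta_n$ of any real random variable $\zeta$ with $\mathbb E|\zeta|^q<\infty$ satisfy*
$$\mathbb E\Big|\frac1n\sum_{i=1}^n\zeta_i-\mathbb E\zeta\Big|^q\le c_q\big\{n^{-q/2}(\mathbb E\zeta^2)^{q/2}+n^{1-q}\,\mathbb E|\zeta|^q\big\}.$$

## References

Bonnans, J. F. and Shapiro, A. (2000). *Perturbation Analysis of Optimization Problems*. Springer.

Butucea, C. and Taupin, M.-L. (2008). New $M$-estimators in semi-parametric regression with errors in variables. *Ann. Inst. H. Poincaré Probab. Statist.* 44, 393–421.

Dedecker, J., Samson, A. and Taupin, M.-L. (2011). Estimation in autoregressive model with measurement error. arXiv:1105.1310.

Kong, F. H. and Gu, M. (1999). Consistent estimation in Cox proportional hazards model with covariate measurement errors. *Statist. Sinica* 9, 953–969.

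[MT] Martin-Magniette, M.-L. and Taupin, M.-L. (2006). Semi-parametric estimation of the hazard function in a model with covariate measurement error. arXiv:math/0606192. Journal version: *ESAIM Probab. Stat.* 13 (2009), 87–114.

Masuda, H. (2014). Parametric estimation of Lévy processes. arXiv:1409.0292.

Nakamura, T. (1992). Proportional hazards model with covariates subject to measurement error. *Biometrics* 48, 829–838.

Negri, I. and Nishiyama, Y. (2012). Moment convergence of $Z$-estimators and $Z$-process method for change point problems. arXiv:1206.6961.

Prentice, R. L. (1982). Covariate measurement errors and parameter estimation in a failure time regression model. *Biometrika* 69, 331–342.

Rosenthal, H. P. (1970). On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables. *Israel J. Math.* 8, 273–303.

Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics* 21, 169–184.

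Yoshida, N. (2011). Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. *Ann. Inst. Statist. Math.* 63, 431–479.

Zekhnini, I., Escande, P. and Iutzeler, F. (2026). Finite-sample concentration of the minimizers of nonconvex empirical risks. arXiv:2612.12755.
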